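# On sharp lower bounds for the radius of maximal aggregation of non-circular clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The position $r_a$ of the maximum of Besag's function $L(r)-r$ is a common measure of cluster size. Shivanandan, Unnikrishnan and Radenovic proved, in the plane, that $r_a$ is bounded below by a model-dependent root and converges to it as the clusters become dense. Their proof requires a differentiable, unimodal distance density, and their numerical bounds for cluster processes concern round clusters of one size. We remove smoothness and unimodality from this result, in every dimension $d\ge2$, and then minimize the bound over cluster shapes.

Consider a Poisson cluster process with a uniform, Gaussian or variance Gamma profile. Let the contours of each cluster be dilates of a random compact set that is star-shaped with respect to a central ball of radius $r_t$. Every convex body containing that ball qualifies. We prove that $r_a$ is at least its value for round clusters of size $r_t$ at the same pair correlation amplitude, with equality only for those clusters. The same holds for the planar Cauchy profile at amplitudes up to $281.6$. In the plane, the four resulting optimal lower bounds for $r_a/r_t$ are about $1.30$, $2.24$, $1.79$ and $2.54$, and they hold at every amplitude. All statements concern the theoretical $L$-function.

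## Introduction

Localization microscopy records membrane proteins as point patterns, and the size of their clusters is often read from the peak of $L(r)-r$. This requires no segmentation. The peak position $r_a$, however, also depends on the number of clusters and on their geometry. Clusters can be elongated or irregular and can differ within one image, so it is useful to know what $r_a$ says when their shapes are unknown.

Kiskowski et al. (1) found by simulation that $R\le r_a\le 2R$ for disks of radius $R$. Lagache et al. (2) obtained a ratio close to $1.3$ for disks, using a variance-normalized statistic. The closest result to ours is Lemma 0.1 of Shivanandan et al. (3). If the distance between two points of a planar cluster has distribution function $H$ and a differentiable unimodal density $h$, it bounds $r_a$ below by the positive root $r^*$ of $H(r)=rh(r)$. It also shows that $r_a\to r^*$ for dense clusters. Those authors computed $r^*$ for four round cluster models. In three dimensions, Vincent et al. (4) calibrated related statistics on simulated spherical clusters.

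One might hope to treat other shapes by inclusion, but even the mean distance between two uniform points of a convex body is not monotone under inclusion (5, Remark 2). Classical comparisons of random distances with those in a ball fix the volume (6), and we show below that area gives no lower bound for $r_a$. Closer to our approach, Kannan, Lovász and Simonovits (7) use an inscribed ball to bound the probability that a short random step stays in a convex body. Locating a peak requires more, namely control of the logarithmic derivative of such a probability.

In this work, we first extend the lemma of (3) to all dimensions $d\ge2$, without smoothness or unimodality (Theorem 1). Our main result, Theorem 2, identifies the round cluster as the unique minimizer of $r_a$ among shapes that are star-shaped with respect to a given ball, and among their random mixtures. It holds at every fixed amplitude for the uniform, Gaussian and variance Gamma profiles, and in a stated range for the planar Cauchy profile. It rests on a comparison theorem for distances between random points (Theorem 3), which we have not found in the literature. Proofs are collected in the Appendix.

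## Materials and Methods

### Background definitions

Let $d\ge2$, let $B$ be the closed unit ball of $\mathbb R^d$, and put $\omega_d=|B|$. Integrals $\int du$ are taken against the uniform probability measure on the unit sphere. For a point process with Ripley function $K$, put $L=(K/\omega_d)^{1/d}$. We write $r_a$ for any maximizer of $L(r)-r$ on $(0,\infty)$. Following (3), we consider

$$K(r)=\omega_dr^d+\frac{H(r)}{A},\qquad A>0,\quad H\ge0. \tag{1}$$

### Cluster shapes and profiles

A compact set $C$ has *core radius at least $r_t>0$* if it contains $r_tB$ and every segment joining a point of $r_tB$ to a point of $C$. This includes all convex bodies containing $r_tB$, and many nonconvex sets. The gauge of $C$ is

$$N(x)=\inf\{s>0:x\in sC\}.$$

A cluster of shape $C$ and profile $F$ has probability density $f_C$ proportional to $F(N(x))$. Its normalized, spherically averaged autocorrelation is

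$$\gamma_C(r)=\|f_C\|_2^{-2}\iint f_C(x)f_C(x+ru)\,du\,dx. \tag{2}$$

This function is continuous, and $0\le\gamma_C\le\gamma_C(0)=1$. The distance between two independent points of the cluster has density proportional to $r^{d-1}\gamma_C(r)$.

We put $\gamma_0=\gamma_B$ and write $\{\gamma_0>0\}=[0,R_0)$. Table 1 lists the profiles. For $d=2$ and $C=r_tB$, they give the four Neyman–Scott models of (3). The last two come from (8, 9).

| Profile | $F(s)$ | $\gamma_0(r)$ | $p(0)$ for $d=2$ (rounded) |
|---|---|---|---|
| Uniform | $\mathbf 1_{s\le1}$ | $\propto\int_r^2(4-s^2)^{(d-1)/2}ds$, $r\le2$ | 1.29564 |
| Gaussian | $e^{-s^2/2}$ | $e^{-r^2/4}$ | 2.24181 |
| Variance Gamma | $\int_0^\infty T^{-(d+3)/4}e^{-T/2-s^2/(2T)}dT$ | $e^{-r}$ | 1.79328 |
| Cauchy ($d=2$) | $(1+s^2)^{-3/2}$ | $(1+r^2/4)^{-3/2}$ | 2.54404 |

**Table 1.** Profiles and their round models. The constant $p(0)$ is defined below. Its planar values were computed for round clusters in (3).

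### Theoretical expressions for $g(r)$ and $L(r)-r$

Fix a profile. Parents form a Poisson process of intensity $\kappa$. Each parent independently receives a random shape $C$ and a random count $S$. These may depend on each other, and we assume $\mathsf ES^2<\infty$ and $\mathsf P(S\ge2)>0$. Given $(C,S)$, the parent has $S$ offspring with independent displacements of density $f_C$. An independent Poisson background may be added. Let $\lambda$ be the total intensity, and assume throughout that $C$ almost surely has core radius at least $r_t$.

Pairs within one cluster contribute $\kappa\,\mathsf E[S(S-1)\int f_C(x)f_C(x+z)dx]$ to the product density at displacement $z$. All other pairs contribute $\lambda^2$. The spherically averaged pair correlation function is therefore

$$g=1+a\gamma,\qquad a=\frac{\kappa}{\lambda^2}\mathsf E\big[S(S-1)\|f_C\|_2^2\big],\qquad \gamma=\int\gamma_C\,\Pi(dC). \tag{3}$$

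Here $\Pi$ is the law of $C$ reweighted by $S(S-1)\|f_C\|_2^2$. The *amplitude* $a=g(0)-1$ is finite, because $\|f_C\|_2^2$ is a constant multiple of $1/|C|$. Without background, $a$ is proportional to $1/\kappa$.

For a function $\gamma$, write $\bar\gamma(r)=d\,r^{-d}\int_0^rt^{d-1}\gamma(t)dt$. Then

$$K(r)=\omega_dr^d\big(1+a\bar\gamma(r)\big). \tag{4}$$

This has the form (1), with $A=1/a$ and the bounded function $H=\omega_dr^d\bar\gamma$. Put $q=d/(d-1)$ and

$$\Theta_a(y)=\frac{(1+ay)^q-1}{a},\qquad\Theta_0(y)=qy,\qquad D_a[\gamma]=\Theta_a(\gamma)-\bar\gamma. \tag{5}$$

Since $r\bar\gamma'=d(\gamma-\bar\gamma)$, we have

$$L'=(1+a\gamma)(1+a\bar\gamma)^{-1/q},\qquad \big(H/r^{d-1}\big)'=\omega_d(d-1)D_0[\gamma].$$

Thus $L'-1$ has the sign of $D_a[\gamma]$, and $(H/r^{d-1})'$ has the sign of $D_0[\gamma]$.

For each $a\ge0$, the function $D_a[\gamma_0]$ has a unique positive zero $p(a)$, and $p$ is strictly increasing (Lemma A.1). Round clusters of size $r_t$ have $r_a=r_tp(a)$. In the plane, $p(a)$ solves $a=(\bar\gamma_0-2\gamma_0)/\gamma_0^2$, which is the calibration equation of (3).

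## Results

### The lower bound without unimodality

**Theorem 1.** *Let $K$ have the form (1), with $H$ upper semicontinuous on $(0,\infty)$. Suppose that $\eta(r)=H(r)/r^{d-1}$ attains a finite maximum $M>0$ and that $\limsup_{r\to\infty}\eta(r)<M$. Let $r^*$ be the largest maximizer of $\eta$.*

1. *For every $A>0$, every maximizer satisfies $r_a\ge r^*$.*
2. *If $A<A'$, every maximizer for $A$ is at least as large as every maximizer for $A'$.*
3. *Maximizers exist for all large $A$, and for all $A$ if $\eta(r)\to0$ as $r\to\infty$. They converge to $r^*$ as $A\to\infty$.*

Under the hypotheses of Lemma 0.1 of (3), $\eta'=(rh-H)/r^2$ changes sign once, so $r^*$ is the root used there. Theorem 1 also applies to every process (3), since its $\eta$ is continuous, positive, and tends to zero at $0$ and at $\infty$.

### The sharp bound over cluster shapes

**Theorem 2.** *Consider the process (3), with shapes of core radius at least $r_t$. Assume one of the following:*

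- *$d\ge2$, $a>0$, and the profile is uniform, Gaussian or variance Gamma;*
- *$d=2$, $0<a\le281.6$, and the profile is Cauchy.*

*Then $L(r)-r$ is strictly increasing on $[0,r_tp(a)]$, and*

$$r_a\ \ge\ r_t\,p(a)\ >\ r_t\,p(0),\qquad\qquad r^*\ \ge\ r_t\,p(0). \tag{6}$$

*Each of the two non-strict inequalities is an equality if and only if $C=r_tB$ for $\Pi$-almost every $C$.*

*For the planar Cauchy profile with $a>281.6$, we have $r_a\ge\sqrt{60}\,r_t>r_tp(0)$.*

The constants in Table 1 therefore bound $r_a/r_t$ for all admissible shapes, mixtures, count distributions and Poisson backgrounds. They are optimal, because $p(a)\to p(0)$ as $a\to0$ by Theorem 1.

For the uniform profile, translating a shape does not change $\gamma_C$. If the clusters are convex, $r_t$ can then be any lower bound for their inradii. In three dimensions this profile has $\gamma_0=1-3r/4+r^3/16$, so

$$D_0[\gamma_0]=\tfrac1{16}(r-1)(r^2+r-8)\quad(r\le2),\qquad p(0)=1.$$

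Hence, for uniform clusters on a convex body in $\mathbb R^3$, the radius of maximal aggregation always exceeds the inradius. The factor $1$ cannot be increased.

### Comparison of distances within a cluster

Theorem 2 is deduced from the following geometric statement.

**Theorem 3.** *Let $C$ have core radius at least $1$.*

1. *For the uniform, Gaussian and variance Gamma profiles, in every dimension $d\ge2$, the ratio $\gamma_C/\gamma_0$ is nondecreasing on $[0,R_0)$.*
2. *For the planar Cauchy profile, $(\gamma_C-\gamma_0)/\delta_0$ is nonnegative and nondecreasing on $(0,\infty)$, where $\delta_0(r)=r(1+r^2/4)^{-5/2}$.*

*In all four cases, $C\ne B$ implies $\gamma_C>\gamma_0$ on $(0,R_0)$.*

In particular, the distance between two uniform points of a convex body dominates the corresponding distance in any ball it contains, in the likelihood ratio order. As recalled in the Introduction, this fails if the ball is replaced by an arbitrary convex subset.

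### Effect of localization error

**Corollary 4.** *Take the process (3) with a uniform, Gaussian or variance Gamma profile, and displace each point by an independent $\mathcal N(0,\tau^2I)$ error, where $\tau>0$. Then $r_a$ is at least its value for round clusters of size $r_t$ with the same profile, the same error law and the same observed amplitude. For the Gaussian profile, $r_a>p(0)\sqrt{r_t^2+\tau^2}$.*

### Case of elongated clusters

The core radius in Theorem 2 cannot be replaced by any fixed multiple of the radius of a disk of equal area.

**Proposition 5.** *For uniform clusters on a $1\times\ell$ rectangle with $\ell\ge6$, we have $r^*\le3\ell^{1/3}$. Consequently, the infimum of $r_a/\sqrt{|C|}$ over rectangles and amplitudes is zero.*

## Discussion

Calibrating $r_a$ with a round model gives the size estimate $r_a/p(a)$. Under the assumptions of Theorem 2, the error caused by irregular shapes has a known sign: this estimate is never smaller than a core radius shared by all clusters. It equals that radius only when the clusters are identical and round. The comparison is made at fixed amplitude, which can be read from the pair correlation function, so the number of clusters need not be known.

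Several questions remain. We have not proved the sharp Cauchy bound at amplitudes above $281.6$, and we do not know whether Theorem 2 extends to all log-concave profiles. We give no upper bound for $r_a$ in terms of shape, and we do not address the sampling error of the empirical peak.

## Appendix

### Proof of Theorem 1

For $t>0$ put $\Phi_t(r)=(r+t)^d-r^d$. Then

$$L(r)-r\le t\iff H(r)\le A\omega_d\Phi_t(r), \tag{7}$$

and the same equivalence holds with strict inequalities.

*Part 1.* Take $t=L(r^*)-r^*>0$. The function $\Phi_t(r)/r^{d-1}$ is strictly decreasing. For $0<r<r^*$,

$$\frac{H(r)}{r^{d-1}}\le M=\frac{A\omega_d\Phi_t(r^*)}{(r^*)^{d-1}}<\frac{A\omega_d\Phi_t(r)}{r^{d-1}}.$$

Hence $L(r)-r<L(r^*)-r^*$.

*Part 2.* We use a single-crossing argument of the kind familiar from (10). Let $r$ and $r'$ be maximizers for $A$ and $A'$, with maximum values $t$ and $t'$. Since $H(r')>0$, we have $t>t'>0$. Applying (7) at both points gives

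$$\frac{\Phi_t(r)}{\Phi_{t'}(r)}\le\frac{A'}{A}\le\frac{\Phi_t(r')}{\Phi_{t'}(r')}.$$

Moreover,

$$\frac{\Phi_t(x)}{\Phi_{t'}(x)}=1+\frac{\int_{t'}^t\left(\frac{x+s}{x+t'}\right)^{d-1}ds}{\int_0^{t'}\left(\frac{x+s}{x+t'}\right)^{d-1}ds}.$$

The numerator strictly decreases in $x$ and the denominator increases. Therefore $r\ge r'$.

*Part 3.* Since $\Phi_t(r)\ge d\,t\,r^{d-1}$, we have $d\omega_dA(L(r)-r)\le\eta(r)$. Put $m_A=d\omega_dA(L(r^*)-r^*)$. It is positive and tends to $M$ as $A\to\infty$.

If $m_A>\limsup_{r\to\infty}\eta(r)$, the set $\{r\ge r^*:\eta(r)\ge m_A\}$ is compact. Outside it, $L(r)-r<L(r^*)-r^*$. By upper semicontinuity, maximizers exist, and they all lie in this set. These compact sets shrink to $\{r^*\}$ as $m_A\to M$. ∎

### The round models

We use Prékopa's theorem (11): marginals and convolutions of integrable log-concave functions are log-concave.

**Lemma A.1.** *Let $\gamma_0$ be continuous, with $\gamma_0(0)=1$ and $\{\gamma_0>0\}=[0,R_0)$. Suppose that $-r\gamma_0'/\gamma_0$ is positive and strictly increasing on $(0,R_0)$, and that $r^d\gamma_0(r)\to0$ as $r\uparrow R_0$. Then, for each $a\ge0$, there is $p(a)\in(0,R_0)$ such that $D_a[\gamma_0]$ is positive on $(0,p(a))$ and negative beyond $p(a)$. The function $p$ is strictly increasing. All four models of Table 1 satisfy these hypotheses.*

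*Proof.* For $0<t<1$, the ratio $\gamma_0(tr)/\gamma_0(r)$ is strictly increasing in $r$. Hence

$$\frac{\bar\gamma_0(r)}{\gamma_0(r)}=d\int_0^1t^{d-1}\frac{\gamma_0(tr)}{\gamma_0(r)}\,dt$$

increases strictly from $1$. It tends to infinity at $R_0$, because $r^d\bar\gamma_0$ increases while $r^d\gamma_0\to0$.

By strict convexity of $(1+x)^q$, the ratio $\Theta_a(\gamma_0)/\gamma_0$ is at least $q>1$, nonincreasing in $r$, and strictly increasing in $a$. The two ratios therefore cross exactly once, at a point that increases strictly with $a$. For $r\ge R_0$ we have $D_a[\gamma_0]=-\bar\gamma_0<0$.

The first three functions $\gamma_0$ in Table 1 are strictly decreasing and log-concave, the first by Prékopa's theorem. This gives the hypotheses for them. For the fourth, $-r\gamma_0'/\gamma_0=3r^2/(4+r^2)$ and $r^2\gamma_0\to0$. ∎

### Proof of Theorem 3 for the uniform profile

A compact set that is star-shaped with respect to a ball is the closure of a Lipschitz domain (12, §1.1.8). Let $n=n(x)$ be the outer unit normal of $C$ and $\sigma$ its surface measure. The Gauss–Green theorem gives

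$$\nabla\mathbf 1_C=-n\,\sigma,\qquad\int_{\partial C}x\cdot n\,d\sigma=d|C|.$$

The segment from $x\in\partial C$ to any $y\in B$ lies in $C$, so $(x-y)\cdot n\ge0$. Taking $y=n$ gives

$$x\cdot n\ge1\qquad\sigma\text{-almost everywhere}. \tag{8}$$

**Two identities.** Let $G=\mathbf 1_C*\mathbf 1_{-C}$ be the covariogram of $C$, so that $\gamma_C(r)=|C|^{-1}\int G(ru)du$. Differentiating the convolution gives

$$\nabla G(z)=\int_{\partial C}n(x)\,\mathbf 1_C(x+z)\,d\sigma(x).$$

In particular, $G$ and $\gamma_C$ are Lipschitz. This relation between covariogram and boundary is classical; see (13).

Let $\mathcal E=x\cdot\nabla$. Compactly supported distributions satisfy

$$\mathcal E(f_1*f_2)=(\mathcal Ef_1)*f_2+f_1*(\mathcal Ef_2)+d\,f_1*f_2.$$

To see this, apply $\partial_j$ to $z_j(f_1*f_2)=(x_jf_1)*f_2+f_1*(x_jf_2)$ and sum over $j$. Since $\mathcal E\mathbf 1_C=-(x\cdot n)\sigma$, we obtain

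$$d\,G(z)-z\cdot\nabla G(z)=\int_{\partial C}(x\cdot n)\big[\mathbf 1_C(x+z)+\mathbf 1_C(x-z)\big]d\sigma(x).$$

For $x\in\partial C$ define

$$Q_x(r)=\int\mathbf 1_C(x+ru)\,du,\qquad W_x(r)=\int(-u\cdot n)\mathbf 1_C(x+ru)\,du.$$

Averaging the two formulas for $G$ over spheres gives, for almost every $r$,

$$-\gamma_C'=\frac1{|C|}\int_{\partial C}W_x\,d\sigma,\qquad d\gamma_C-r\gamma_C'=\frac2{|C|}\int_{\partial C}(x\cdot n)Q_x\,d\sigma. \tag{9}$$

**A differential inequality.** For $0<r<2$ put $b(r)=\int(u_1-r/2)_+du>0$. The integral $W_x-\frac r2Q_x$ is at most the integral of the positive part of $-u\cdot n-r/2$. This is the bathtub principle (14). Together with (8), it gives

$$W_x\le\frac r2Q_x+b\le(x\cdot n)\Big(\frac r2Q_x+b\Big). \tag{10}$$

Integrating and using (9), we get $-\gamma_C'\le\frac r4(d\gamma_C-r\gamma_C')+db$. Equivalently,

$$(4-r^2)\gamma_C'+dr\gamma_C\ge-4db(r). \tag{11}$$

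For $C=B$ we have $x\cdot n=1$, and $x+ru\in B$ exactly when $-u\cdot n\ge r/2$. Thus (10) and (11) are equalities for $B$.

Put $w=(4-r^2)^{d/2}$ and $\delta=\gamma_C-\gamma_0$. The left side of (11) equals $(4-r^2)w\,(\gamma_C/w)'$. It follows that $\delta/w$ is nondecreasing from its initial value $0$, while $\gamma_0/w$ is positive and decreasing. Hence $\gamma_C/\gamma_0=1+\delta/\gamma_0$ is nondecreasing on $[0,2)$.

**Equality.** Suppose $\delta(r_0)=0$ for some $r_0\in(0,2)$. Then $\delta=0$ on $[0,r_0]$. For almost every $x$, both inequalities in (10) are therefore equalities for almost every $r<r_0$.

The second equality gives $x\cdot n=1$. The first says that, within distance $r_0$ of $x$, the set $C$ agrees up to a null set with the unit ball centered at $z=x-n(x)$. Both sets are closures of Lipschitz domains, so their boundaries agree there.

Almost every point $y$ of this spherical patch satisfies $1=y\cdot n(y)=1+z\cdot n(y)$. The normals $n(y)$ fill an open subset of the sphere, so $z=0$ and $|x|=1$. Such points $x$ are dense in $\partial C$. Hence $C=B$. ∎

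### Proof of Theorem 3 for the other profiles

The core condition gives $sC+tB\subset(s+t)C$, so $N$ is $1$-Lipschitz. Put $\varphi=N^2/2$ and $Z=\int e^{-\varphi}dx$. Then $|\nabla\varphi|\le N$ almost everywhere. For $0<\beta<1$ and $\alpha=1-\beta$, define

$$\Gamma_\beta(r)=\frac1Z\iint e^{-\alpha\varphi(x)-\beta\varphi(x+ru)}du\,dx,\qquad\Lambda_\beta(r)=\log\Gamma_\beta(r)+\frac{\alpha\beta r^2}2.$$

Completing the square shows that $\Lambda_\beta=0$ when $C=B$.

**Lemma A.2.** *The function $\Lambda_\beta(r)/r$ is nonnegative and nondecreasing on $(0,\infty)$. If $C\ne B$, it is positive and strictly increasing.*

*Proof.* We combine Jensen's inequality with an integration step like that in Herbst's argument (15). Drop the subscript $\beta$. Both $e^{-\alpha\varphi}$ and $e^{-\beta\varphi}$ belong to the Sobolev space $H^1$, so $\Gamma$ is continuously differentiable. It extends evenly to $r<0$, and $\Gamma(0)=1$. Thus $\Lambda(r)/r\to0$ as $r\to0$.

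Let $\Omega(s)=\int e^{su_1}du$, an even function that is strictly increasing for $s\ge0$. Since $|\{N\le s\}|=|C|s^d$, the law of $N$ under the density $e^{-\varphi}/Z$ is that of $|\xi|$, where $\xi$ is a standard Gaussian vector. Consequently, for real $\theta$,

$$\frac1Z\iint e^{-\varphi(x)+\theta u\cdot\nabla\varphi(x)}du\,dx\le\mathsf E\,\Omega(\theta|\xi|)=e^{\theta^2/2}. \tag{12}$$

If $\theta\ne0$, equality requires $|\nabla\varphi|=N$ almost everywhere.

Fix $r>0$. Let $(X,U)$ have density proportional to the integrand defining $\Gamma(r)$, and put $Y=X+rU$. Differentiating $\Gamma$ before and after the substitution $y=x+ru$ gives

$$\Gamma'/\Gamma=-\beta\,\mathsf E[U\cdot\nabla\varphi(Y)]=\alpha\,\mathsf E[U\cdot\nabla\varphi(X)]. \tag{13}$$

Define

$$V_1=\varphi(Y)-\varphi(X)-rU\cdot\nabla\varphi(X),\qquad V_2=\varphi(X)-\varphi(Y)+rU\cdot\nabla\varphi(Y).$$

By (12),

$$\mathsf Ee^{\beta V_1}\le e^{\beta^2r^2/2}/\Gamma,\qquad\mathsf Ee^{\alpha V_2}\le e^{\alpha^2r^2/2}/\Gamma.$$

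Jensen's inequality now gives

$$\beta\,\mathsf EV_1\le\tfrac12\beta^2r^2-\log\Gamma,\qquad\alpha\,\mathsf EV_2\le\tfrac12\alpha^2r^2-\log\Gamma.$$

Multiply these by $\alpha$ and $\beta$ respectively and add. By (13), $\alpha\beta\,\mathsf E(V_1+V_2)=-r\Gamma'/\Gamma$. Hence

$$-r\Gamma'/\Gamma\le\tfrac12\alpha\beta r^2-\log\Gamma.$$

This says $r\Lambda'-\Lambda\ge0$, which proves the first assertion.

Suppose equality holds at some $r>0$. Then equality holds in (12) for $\theta=-\beta r$, and $V_1$ is almost surely a constant $k$. The latter implies

$$|\varphi(x+ru)-\varphi(x)-k|\le rN(x)$$

almost everywhere, and hence everywhere by continuity. Taking $x=0$ shows that $N$ is constant on a sphere, so $N$ is a multiple of $|x|$. Equality in (12) forces that multiple to be $1$. Thus $C=B$. ∎

For $c>0$, scaling gives

$$\iint e^{-\alpha c\varphi(x)-\beta c\varphi(x+ru)}du\,dx=Zc^{-d/2}\,e^{-\alpha\beta cr^2/2}\,e^{\Lambda_\beta(r\sqrt c)}. \tag{14}$$

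The factor $Z$ cancels in (2), and $\Lambda_\beta(0)=0$. The proportionality constants below therefore do not depend on $C$. In each case, strict inequality for $C\ne B$ follows from $\Lambda_\beta>0$.

**Gaussian profile.** Take $c=2$ and $\beta=1/2$. Then $\gamma_C/\gamma_0=\exp\Lambda_{1/2}(\sqrt2\,r)$, which is nondecreasing.

**Variance Gamma profile.** Insert the integral for $F$ twice in (2), with variables $T_1$ and $T_2$. Make the usual beta–gamma substitution $T_1=\beta T$, $T_2=\alpha T$, whose Jacobian is $T$. Formula (14), with $c=1/(\alpha\beta T)$, gives

$$\gamma_C(r)\propto\int_0^1(\alpha\beta)^{(d-3)/4}\int_0^\infty T^{-1/2}e^{-T/2-r^2/(2T)}\,e^{\Lambda_\beta(r/\sqrt{\alpha\beta T})}\,dT\,d\beta.$$

For $C=B$ the inner integral equals $\sqrt{2\pi}\,e^{-r}$, as stated in Table 1. Substituting $y=r^2/T$ shows that

$$\frac{\gamma_C(r)}{\gamma_0(r)}=\mathsf E_r\exp\Lambda_\beta\Big(\sqrt{y/(\alpha\beta)}\Big).$$

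Here $\beta$ and $y$ are independent, the law of $\beta$ does not depend on $r$, and $y$ has density proportional to $y^{-3/2}e^{-y/2-r^2/(2y)}$.

For $r'>r$, the ratio of the density at $r'$ to that at $r$ increases in $y$. Thus $y$ increases stochastically with $r$. The integrand is nondecreasing in $y$ by Lemma A.2, so $\gamma_C/\gamma_0$ is nondecreasing.

**Cauchy profile.** Here $d=2$ and $F(s)\propto\int_0^\infty t^{1/2}e^{-t(1+s^2)/2}dt$. Insert this twice in (2), and write the two variables as $\alpha c$ and $\beta c$. By (14),

$$\gamma_C(r)-\gamma_0(r)\propto\int_0^1\!\!\int_0^\infty(\alpha\beta)^{1/2}c\,e^{-c(1+\alpha\beta r^2)/2}\big(e^{\Lambda_\beta(r\sqrt c)}-1\big)dc\,d\beta.$$

By Lemma A.2 and convexity of the exponential, $\psi_\beta(s)=(e^{\Lambda_\beta(s)}-1)/s$ is nonnegative and nondecreasing. Substituting $y=c(1+\alpha\beta r^2)$ gives

$$\frac{\gamma_C-\gamma_0}{\delta_0}\propto\int_0^1\!\!\int_0^\infty(\alpha\beta)^{1/2}y^{3/2}e^{-y/2}\left(\frac{1+r^2/4}{1+\alpha\beta r^2}\right)^{5/2}\psi_\beta\!\left(\frac{r\sqrt y}{\sqrt{1+\alpha\beta r^2}}\right)dy\,d\beta.$$

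Since $\alpha\beta\le1/4$, each factor is nonnegative and nondecreasing in $r$. This completes the proof of Theorem 3. ∎

### Proof of Theorem 2

Rescale the pattern so that $r_t=1$. This leaves $a$ unchanged. If $C=B$ for $\Pi$-almost every $C$, then $\gamma=\gamma_0$, and Lemma A.1 gives $r_a=p(a)$ and $r^*=p(0)$.

Suppose instead that $\Pi(C\ne B)>0$. Averaging over $\Pi$ preserves the monotonicity statements of Theorem 3, and gives $\gamma>\gamma_0$ on $(0,R_0)$. Treat $a$ as a free parameter in (5). We show that

$$D_a[\gamma](r)>0\qquad\text{for }0<r\le p(a), \tag{15}$$

for all $a\ge0$, with $a\le281.6$ in the Cauchy case. By the sign rules following (5), this proves the stated monotonicity and gives $r_a>p(a)$ and $r^*>p(0)$.

*The first three profiles.* Fix $r\in(0,p(a)]$ and put $c=\gamma(r)/\gamma_0(r)>1$. On $[0,r]$ we have $\gamma\le c\gamma_0$, strictly near $0$. Thus $\bar\gamma(r)<c\bar\gamma_0(r)$. The function $\Theta_a$ is convex and vanishes at $0$, so $\Theta_a(cy)\ge c\,\Theta_a(y)$. Hence

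$$D_a[\gamma](r)>c\,D_a[\gamma_0](r)\ge0.$$

*The Cauchy profile.* Put $v=\sqrt{1+r^2/4}$ and $\delta=\gamma-\gamma_0$. Direct integration gives

$$\gamma_0=v^{-3},\qquad\frac{\bar\gamma_0}{\gamma_0}=\frac{2v^2}{v+1},\qquad\frac{\bar\delta_0}{\delta_0}=\frac{2v^2}3.$$

Since $\delta/\delta_0$ is nondecreasing, $\bar\delta\le\frac23v^2\delta$. In the plane $\Theta_a(y)=2y+ay^2$, and therefore

$$D_a[\gamma]\ge D_a[\gamma_0]+2\delta\Big(1+a\gamma_0-\frac{v^2}3\Big). \tag{16}$$

The last bracket decreases in $r$, so it suffices to show that it is positive at $r=p(a)$. At that point $a\gamma_0=2v^2/(v+1)-2$, and the bracket equals

$$\frac{-v^3+5v^2-3v-3}{3(v+1)}.$$

The value $a=0$ corresponds to $v=(1+\sqrt5)/2$. The value $a=1408/5=281.6$ corresponds to $v=4$, that is, to $p(a)=\sqrt{60}$. The cubic numerator increases on $[3/2,3]$ and decreases on $[3,4]$. Its values at $3/2$ and $4$ are $3/8$ and $1$. It is thus positive throughout the required range, and (15) follows.

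Finally, $D_a[\gamma]$ is nondecreasing in $a$. For $a>281.6$ it is therefore positive on $(0,\sqrt{60})$, whether or not the clusters are round. This gives the last assertion. ∎

### Proof of Corollary 4

Again take $r_t=1$. The errors convolve the excess pair correlation with $\mathcal N(0,2\tau^2I)$, and this commutes with spherical averaging. Up to normalization, $\gamma$ is replaced by

$$\gamma^\tau(r)=\int_0^\infty k(r,s)\gamma(s)\,ds,\qquad k(r,s)=s^{d-1}e^{-(r^2+s^2)/(4\tau^2)}\,\Omega\Big(\frac{rs}{2\tau^2}\Big).$$

Define $\gamma_0^\tau$ in the same way.

The Taylor coefficients of $\Omega$ are nonnegative, so $y\mapsto\log\Omega(e^y)$ is convex. Hence, for $r<r'$ and $s<s'$,

$$J(s,s'):=k(r,s)k(r',s')-k(r,s')k(r',s)\ge0.$$

Expanding the products, as in the composition formula of total positivity (16), gives

$$\gamma^\tau(r')\gamma_0^\tau(r)-\gamma^\tau(r)\gamma_0^\tau(r')=\iint_{s<s'}J(s,s')\big[\gamma(s')\gamma_0(s)-\gamma(s)\gamma_0(s')\big]ds\,ds'.$$

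The bracket is nonnegative by Theorem 3 when $s'<R_0$, and trivially otherwise. Thus $\gamma^\tau/\gamma_0^\tau$ is nondecreasing.

The function $z\mapsto\gamma_0^\tau(|z|)$ is smooth, integrable and log-concave, by Prékopa's theorem. As the autocorrelation of a square-integrable density, it has a strict maximum at $0$. After normalization, $\gamma_0^\tau$ therefore satisfies Lemma A.1.

The argument for the first three profiles in Theorem 2 now applies to the normalized functions, with $c\ge1$. It gives $D_a[\gamma^\tau]\ge c\,D_a[\gamma_0^\tau]>0$ before the peak of the round model, where $a$ is the observed amplitude. For the Gaussian profile, $\gamma_0^\tau(r)\propto e^{-r^2/(4(1+\tau^2))}$, which gives the final bound. ∎

### Proof of Proposition 5

Normalize $H$ to be the distribution function of the distance between two uniform points. This does not change $r^*$. The absolute difference of their long coordinates has distribution function $2r/\ell-r^2/\ell^2$ on $[0,\ell]$. Hence, for all $r>0$,

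$$\frac{H(r)}r\le\frac2\ell-\frac{\min(r,\ell)}{\ell^2}.$$

Put $s=\ell^{1/3}$. If the long coordinates differ by at most $\sqrt{s^2-1}$, the distance is at most $s$. Since $\sqrt{s^2-1}\ge s-1/s$,

$$\frac{H(s)}s\ge\frac2\ell-\frac2{s^2\ell}-\frac s{\ell^2}=\frac2\ell-\frac{3s}{\ell^2}.$$

Thus $\min(r^*,\ell)\le3s$. For $\ell\ge6$ we have $3s<\ell$, so $r^*\le3\ell^{1/3}$. By Theorem 1, $r_a\to r^*$ as $a\to0$. Letting $\ell\to\infty$ proves the second assertion. ∎
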